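# When do all agents accept? Joint feasibility in cutting-surface consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cutting-surface consensus, each of $m$ agents owns a robust constraint with a scalar uncertainty, imposes finitely many scenarios with a safety margin, and tests the current point on its own. This paper asks whether, and how soon, all agents accept the same point. Firstly, if the agents reduce their margins independently by a factor $r$, this may never happen, even with exact subproblem solutions. On an explicit family, failure is possible exactly when $r^{m-1}\ge4$. Secondly, if a common margin $\epsilon$ is held fixed and the constraints are strongly concave in the uncertainty, a jointly feasible point appears within $O(\log(1/\epsilon))$ rounds, whatever the dimension and the strictly convex cost. For quadratic constraints the worst case is $\Theta(4^m\log(1/\epsilon))$, although the agents cut in parallel. Finally, a dyadic cut rule needs at most $\frac m2\log_2(1/\epsilon)$ rounds on that class. This is optimal, including the leading constant, among deterministic rules that add one scenario per agent and round.

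## I. Introduction

Distributed robust optimization seeks one decision that is cheap for a network of agents and safe for each of them under every value of its uncertainty. Such a decision can be implemented only if all agents accept it simultaneously.

Scenario methods [3] give probabilistic guarantees, and cutting-plane consensus [4] reaches feasibility in the limit. Fu and Wu [1] brought the right-hand restriction of Mitsos [5] to networks, with the aim that each agent finds in finite time a point satisfying its own constraint. They attribute the absence of a joint guarantee to the inexact inner solver [1, Remark 6]. The same margin update is used with exact solutions in [2].

The underlying centralized scheme goes back to Blankenship and Falk [6], and its rates are of two kinds. Global bounds are polynomial in $1/\epsilon$: $O(\epsilon^{-n})$ in dimension $n$ [7], and $O(1/\epsilon)$ for strongly convex costs and linear constraints [8]. Faster rates are local and need a nondegenerate solution. They are linear for an exchange method in [9] and quadratic for a modified subproblem in [10]. Restriction methods are known to terminate finitely [5], [11]. We know of no result that determines the effect of the number of constraints that are tested separately.

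The motivation of this paper is therefore *to determine whether agents that test a common point separately ever all accept it, and how many rounds this takes.* The contributions are as follows.

1. Exact solutions do not restore joint feasibility. Agents with independent margins can stay out of phase forever (Theorem 1).
2. With a common margin, the number of rounds is logarithmic in $1/\epsilon$. Unlike the bounds in [7]–[10], this one involves neither the dimension, the conditioning of the cost, nor nondegeneracy of the solution. For quadratic constraints it grows like $4^m$, and this is sharp (Theorem 2).
3. Cutting whenever the margin is violated can take order $\epsilon^{-1/2}$ rounds with two agents. Doing so on a dyadic grid is optimal (Theorem 3).

Section II states the problem, Section III gives the results, Section IV works through an example, and Section V concludes. Three lemmas are proved in the Appendix.

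*Notation:* Logarithms are to base 2, $\|\cdot\|$ is the Euclidean norm, and $|A|$ is the size of a finite set $A$.

## II. Problem Statement

Consider the distributed robust convex program of [1],

$$\min_{x\in X}\ F(x)=\sum_{i=1}^m f_i(x)\quad\text{s.t.}\quad g_i(x,y)\le0\quad\forall y\in Y_i,\ \ i=1,\dots,m.\tag{DRCP}$$

Here $X\subset\mathbb R^n$ is compact and convex, $Y_i$ is a compact interval of length at most $\Delta$, and $g_i$ is continuous and convex in $x$.

**Assumption 1 (Strict convexity and Slater point).** $F$ is continuous and strictly convex. There are $\hat x\in X$ and $\sigma>0$ with $g_i(\hat x,y)\le-\sigma$ for all $i$ and $y\in Y_i$.

**Assumption 2 (Curvature).** Each $g_i(x,\cdot)$ is $C^2$, with $-L\le\partial_y^2g_i\le-\mu<0$. We put $\kappa=L/\mu$.

The numerical example of [1] has $\mu=L=2$. The *quadratic class* consists of all problems with $\mu=L=2$ and $Y_i=[0,1]$, in any dimension.

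In round $k=0,1,\dots$, agent $i$ holds a margin $\epsilon_i^k\in(0,\sigma]$ and a finite set of scenarios $Y_i^k\subset Y_i$. Initially, $Y_i^0$ consists of the endpoints of $Y_i$. The network computes

$$x^k=\arg\min\{F(x):x\in X,\ \ g_i(x,y)\le-\epsilon_i^k\ \ \forall y\in Y_i^k,\ \forall i\}.\tag{ADRCP$^k$}$$

As in [2], this problem is solved exactly. We count rounds, so the communication graph plays no role.

The *profile* of agent $i$ is $p_i^k(y)=g_i(x^k,y)+\epsilon_i^k$. Let $v_i^k$ be its maximum and $y_i^k$ its maximizer. The agent *accepts* if $v_i^k\le\epsilon_i^k$, that is, if $x^k$ satisfies its robust constraint. Otherwise it *rejects*. An added scenario is called a *cut*. We first compare two rules.

- **Independent rule** [1]. A rejecting agent adds $y_i^k$ and keeps its margin. An accepting agent divides its margin by $r>1$.
- **Synchronized rule**, the multi-agent form of [5]. A rejecting agent adds $y_i^k$. All margins stay equal to $\epsilon$ until every agent accepts in the same round.

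Our objective is to estimate
$$N=\inf\{k:\ \text{all agents accept }x^k\}.$$

**Remark 1.** Let $x^*$ solve (DRCP). Under a common margin $\epsilon$, the point $(1-\epsilon/\sigma)x^*+(\epsilon/\sigma)\hat x$ is feasible in every round. Hence $x^N$ is feasible for (DRCP) and $F(x^N)-F(x^*)\le\epsilon\,(F(\hat x)-F(x^*))/\sigma$.

All our examples use $x=(s_i,w_i)_{i=1}^m$ and

$$X=([-1,1]\times[-1,3])^m,\qquad g_i(x,y)=2ys_i-y^2-w_i,\tag{1}$$

so that $\sigma=3$. We say that agent $i$ has *roots* $(a,b)$ if $s_i=(a+b)/2$ and $w_i=ab+\epsilon_i^k$. Its profile is then $(y-a)(b-y)$, with maximizer $(a+b)/2$. It rejects exactly when $|b-a|>2\sqrt{\epsilon_i^k}$.

## III. Main Results

### A. Independent Reduction of the Margins

Adaptive discretization of the constraint in (1) can reduce to bisection [10, Example 2.1]. Combined with the margin update, bisection becomes a rotation of a circle.

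**Theorem 1 (Threshold for joint feasibility).** Run the independent rule on (1) with $Y_i=[-\frac12,1]$ and $f_i=s_i^2+(w_i+1)^2$. Put $\theta=\log r/\log(4r)$.

(a) If $r^{m-1}\ge4$, there are initial margins for which $N=\infty$.

(b) If $r^{m-1}<4$, then for all initial margins the jointly accepted rounds have lower density at least $1-m\theta>0$.

(c) If the $\epsilon_i^0$ are independent and log-uniform on $[\frac9{16r},\frac94)$, then $N=\infty$ with probability at least $1-m(1-\theta)^{m-1}$.

*Proof.* The subproblem separates over the agents. Let $u_j=(-\frac12)^j$. We claim that after $j$ rejections an agent has scenarios $u_0,\dots,u_{j+1}$ and roots $u_j,u_{j+1}$, whatever its margin.

The point with these roots is feasible, because no scenario lies strictly between them. It has $s_i=u_j/4$ and $w_i\ge-\frac12$. It satisfies the KKT conditions with the nonnegative multipliers $(4w_i+3)/6$ at $u_j$ and $(8w_i+9)/6$ at $u_{j+1}$. The next cut is $u_j/4=u_{j+2}$, so the claim follows by induction. In particular, $v_i^k=\frac9{16}4^{-j}$.

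Put $\xi_i^k=\log(\epsilon_i^k/v_i^k)$. If $\xi_i^k<0$, the agent rejects and $\xi_i^{k+1}=\xi_i^k+\log4$. Otherwise $\xi_i^{k+1}=\xi_i^k-\log r$. Every orbit enters $I=[-\log r,\log4)$ and stays there. On $I$, the map is rotation by $\log4$ modulo $\log(4r)$.

The margins in $[\frac9{16r},\frac94)$ correspond to $\xi_i^0\in I$. For these, agent $i$ rejects in round $k$ exactly when $k\log4$ lies in the arc $[-\log r,0)-\xi_i^0$, which has relative length $\theta$. If the $m$ arcs cover the circle, then $N=\infty$.

Equally spaced arcs cover when $m\theta\ge1$, that is, when $r^{m-1}\ge4$. This proves (a). If the arcs do not cover, the right endpoint of one of them lies in no other arc. A union bound gives (c).

Finally, if agent $i$ rejects $j$ times in the first $k$ rounds, then $\xi_i^k-\xi_i^0=j\log(4r)-k\log r$. The left side is bounded, so each agent rejects with frequency $\theta$. This proves (b). ∎

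**Remark 2.** Failure is thus possible for every $r>1$ once $m$ is large. Equal initial margins are no protection, since rescaling $g_i$ is equivalent to changing $\epsilon_i^0$. The candidates returned in [1] are past iterates, so in case (a) each violates another agent's constraint. This is consistent with the local guarantee stated there. The upper bounding procedure of [2] records an infinite value whenever an agent rejects, so on this instance its bound is never finite.

### B. Round Complexity under a Common Margin

An agent with $0<v_i^k\le\epsilon$ violates its restricted constraint but adds no cut. These silent violations govern the complexity.

The first lemma is the standard basis property used in Clarkson's algorithm [12].

**Lemma 1.** Let $z$ solve an instance of (ADRCP$^k$). There is a set $B$ of at most $n$ cuts, all active at $z$, with the following property. Every $x\in X\setminus\{z\}$ that satisfies the initial constraints and has $F(x)\le F(z)$ violates a cut in $B$.

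The next lemma is the main tool. When the sets $W_k$ are empty, bounds of this kind are classical set-pair inequalities [13], [14].

**Lemma 2 (Counting).** Let $R$ be a finite set of integers, and let each element of a ground set have an integer birth time. For $k\in R$, let $V_k,W_k$ be sets of elements born at time $k$ or later, and let $B_k$ be a set of elements born before $k$. Suppose that each element lies in at most $H\ge1$ of the sets $W_k$, and that

$$(V_k\cup W_k)\cap B_K\ne\emptyset\qquad\text{for all }k<K\text{ in }R.\tag{2}$$

(a) If $|V_k|+|B_k|\le d$ for all $k$, then $|R|\le2^d(2H+1)$.

(b) If $|V_k|\le a$ and $|B_k|\le b$ for all $k$, then $|R|\le(H+1)\binom{a+b+2}{b}$.

**Proposition 1 (Upper bound).** Let Assumptions 1–2 hold and $\epsilon\le L\Delta^2/2$. Put

$$J=\lceil2\sqrt\kappa\rceil,\qquad b=\min\{2m,n\},\qquad H=3+\frac{\log(L\Delta^2/(2\epsilon))}{\log(1+\kappa^{-1/2})}.$$

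Start the synchronized rule from any finite sets $Y_i^0$ that contain the endpoints. Then

$$N\le\min\left\{2^{Jm}(2H+1),\ \ (H+1)\binom{Jm+b+2}{b}\right\}.$$

*Proof.* Let $R$ be any finite initial segment of rounds that each contain a rejection. The ground set consists of the cuts $(i,y)$ added in these rounds. Each is born in the round that adds it.

Let $B_k$ be given by Lemma 1 for $x^k$. Split the cuts $(i,y)$ with $p_i^k(y)>0$ into $V_k$, where agent $i$ accepts in round $k$, and $W_k$, where it rejects. These cuts are born at time $k$ or later, since $x^k$ satisfies all earlier cuts.

For $k<K$ we have $F(x^k)\le F(x^K)$. Also $x^k\ne x^K$, because $x^k$ violates a cut born in round $k$. Lemma 1 therefore gives (2).

**Step (i): Cuts are separated.** Profiles are nonpositive at the endpoints. Hence, if $v_i^k>0$, the maximizer is interior, and

$$v_i^k-\tfrac L2(y-y_i^k)^2\le p_i^k(y)\le v_i^k-\tfrac\mu2(y-y_i^k)^2.\tag{3}$$

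When $y_i^k$ is added, $v_i^k>\epsilon$ and $p_i^k\le0$ at all earlier cuts. So any two cuts of one agent are more than $\eta=\sqrt{2\epsilon/L}$ apart.

**Step (ii): $V_k$ and $B_k$ are small.** A strictly concave profile has at most two zeros. Thus $|B_k|\le b$, and a rejecting agent contributes at most $2\le J$ elements to $V_k\cup B_k$.

An accepting agent contributes only points of $\{p_i^k\ge0\}$. If $v_i^k\le0$, this set has at most one point. Otherwise, by (3), it is an interval of length at most $2\sqrt{2\epsilon/\mu}=2\sqrt\kappa\,\eta$. If it contains $c$ cuts, Step (i) gives $c-1<2\sqrt\kappa$, so $c\le J$. Therefore $|V_k|+|B_k|\le Jm$.

**Step (iii): A cut lies in at most $H$ sets $W_k$.** Fix a cut $(i,y)$. Suppose that it lies in $W_k$ and $W_l$, where $k<l$ and both $t=y_i^k-y$ and $t'=y_i^l-y$ are positive.

By concavity, $p_i^l>0$ on $[y,y_i^l]$. Since $p_i^l(y_i^k)\le0$, we have $t>t'$. Applying (3) in round $l$ at $y$ and at $y_i^k$ gives
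$$\tfrac\mu2t'^2<v_i^l\le\tfrac L2(t-t')^2 .$$
Thus $t>(1+\kappa^{-1/2})t'$.

These distances lie in $(\eta,\Delta]$, so at most $1+\log(\Delta/\eta)/\log(1+\kappa^{-1/2})$ such rounds have $y_i^k>y$. The same holds for $y_i^k<y$, and one round has $y_i^k=y$. The total is at most $H$.

Lemma 2 now bounds $|R|$, and hence $N$. ∎

The first bound is independent of $n$, and the second is polynomial in $m$ for fixed $n$. Neither depends on $F$. Both apply afresh if the common margin is reduced after a joint acceptance.

**Remark 3 (Vector uncertainty).** Suppose that each $Y_i\subset\mathbb R^\nu$ is compact and convex, the Hessian in $y$ lies between $-LI$ and $-\mu I$, and all maximizers are stationary. Then (3) holds with norms, and a volume comparison gives $|V_k|\le m(1+2\sqrt\kappa)^\nu$. In Step (iii) we obtain $\|y_i^l-y_i^k\|>\|y_i^l-y\|/\sqrt\kappa$. So each shell $t\le\|\cdot-y\|<2t$ holds at most $(1+4\sqrt\kappa)^\nu$ of these maximizers. Lemma 2(b) with $b=n$ again gives $N=O(\log(1/\epsilon))$, uniformly in $F$.

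For lower bounds we prescribe the iterates first and fit a cost afterwards, in the manner of a resisting oracle [15].

**Lemma 3 (Realization).** In (1), fix a common margin, nondecreasing scenario sets $Y_i^k$, and points $x^0,\dots,x^T\in X$ with $p_i^k\le0$ on $Y_i^k$. Suppose that each round $K$ has a *list* of pairs $(i,y)$, with $y\in Y_i^K$ and $p_i^K(y)=0$, such that:

(∗) For each $k<K$, the values $p_i^k(y)$ along the list are not all zero, and the first nonzero value is positive.

Then there is a strongly convex $F$ for which $x^k$ solves (ADRCP$^k$) for all $k\le T$.

**Proposition 2 (Lower bound).** If $7\sqrt\epsilon\le4^{1-m}$, the quadratic class contains a problem with $n=2m$ on which the synchronized rule has
$$N\ge4^{m-1}\left(\tfrac12\log\tfrac1\epsilon-2m+2\right)-1 .$$

*Proof.* Put $\delta=\sqrt\epsilon$ and $\ell=4^{1-m}$. Divide each $Y_i=[0,1]$ into $4^{m-1}$ open *windows* of length $\ell$.

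We recursively build a *script* for agents $1,\dots,j$: a sequence of rounds with prescribed roots, and with lists satisfying (∗). Exactly one of these agents rejects in each round but the last, where none does. Each profile is positive only inside the window in use, so cuts in other windows are never violated. As in the Klee–Minty construction [16], each new agent forces its predecessors to repeat their work.

**One agent.** In a window $(c,c+\ell)$, give agent 1 the roots $(c,c+2^{-t}\ell)$ for $t=0,1,\dots$. Stop at the first $t$ with $2^{-t}\ell\le2\delta$. Each rejection adds the next right root.

The list of round $0$ is empty. The list of round $t\ge1$ is its right root, where all earlier profiles are positive. This script has at least $\log(\ell/\delta)$ rounds.

**Adding agent $j$.** Concatenate four scripts for agents $1,\dots,j-1$, using fresh windows each time. Choose one window for agent $j$, and a coordinate $u=(y-c)/\delta$ such that $[-2,\frac92]$ lies in that window. This is possible because $\ell\ge7\delta$. In this coordinate, agent $j$ follows Table I.

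*Table I. Behavior of agent $j$ during the four copies*

| Copy | Roots before the last round | Roots in the last round | Cut then added | List |
|---|---|---|---|---|
| 1 | $(-\frac18,\frac{13}8)$ | $(-2,2)$ | $0$ | empty |
| 2 | $(0,\frac74)$ | $(0,3)$ | $\frac32$ | $0$ |
| 3 | $(\frac32,\frac{13}4)$ | $(\frac32,\frac92)$ | $3$ | $\frac32$ |
| 4 | $(\frac32,3)$ | $(\frac32,3)$ | none | $\frac32,\ 3$ |

The agent rejects exactly when its roots are more than $2$ apart. This happens in the last rounds of copies 1–3, where the other agents accept. No existing cut lies strictly between its roots.

The list of a round is the entry of Table I, followed by the list that the round has in its own copy. We check (∗) for $k<K$.

- If $k$ and $K$ are in the same copy, $p_j^k$ vanishes on the entries from Table I, and induction applies.
- If $k$ is in copy 1 or 2 and $K$ is in a later copy, $p_j^k$ is positive at the first entry.
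- If $k$ is in copy 3 and $K$ is in copy 4, $p_j^k$ vanishes at $\frac32$ and is positive at $3$.

In the final script, agent $i$ uses $4^{m-i}$ windows, which are available. The script has at least $4^{m-1}\log(\ell/\delta)$ rounds. Take $F$ from Lemma 3 and put $f_i=F/m$. By induction on $k$, the synchronized rule follows the script. ∎

**Theorem 2 (Worst case of the synchronized rule).** For $\epsilon\le256^{-m}$, the largest value of $N$ over the quadratic class satisfies
$$4^{m-2}\log\tfrac1\epsilon\ \le\ \max N\ \le\ 4^m\left(2\log\tfrac1\epsilon+7\right).$$

*Proof.* Apply Proposition 1 with $J=2$ and $H=3+\log(1/\epsilon)$. Then apply Proposition 2, noting that $2m\le\frac14\log(1/\epsilon)$. ∎

### C. An Optimal Cut Rule

The obvious way to remove silent violations is the *eager rule*. The margin is fixed, and every agent with $v_i^k>0$ adds $y_i^k$. This is the scheme of [6], [7] applied to the restricted constraints. It loses the uniform logarithmic bound.

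**Proposition 3.** For $m=2$ and $\epsilon\le\frac19$, the quadratic class contains a problem on which the eager rule has $N\ge\lfloor1/(3\sqrt\epsilon)\rfloor$.

*Proof.* In round $k<\lfloor1/(3\sqrt\epsilon)\rfloor$, give agent 1 the roots $(0,2^{-k})$ and agent 2 the roots $(3k\sqrt\epsilon,\,3(k+1)\sqrt\epsilon)$. Both agents add their midpoints, no earlier cut is violated, and agent 2 always rejects. Apply Lemma 3, with the single pair $(1,2^{-K})$ as the list of round $K$. ∎

The remedy is to cut eagerly on a grid. Exchange on a fine grid is classical [17]. We combine it with the ruler ordering used for hitting intervals online [18] and with the charging argument of [12].

Let $\epsilon<L\Delta^2/8$ and $D=\lceil\frac12\log(L\Delta^2/(8\epsilon))\rceil$. Divide $Y_i$ into $2^D$ equal cells. A grid point has *level* $l$ if it first appears when $Y_i$ is divided into $2^l$ equal parts.

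> **Algorithm 1 (Dyadic rule).** Fix the margin $\epsilon$. For $k=0,1,\dots$:
> 1. Solve (ADRCP$^k$). If all agents accept, return $x^k$.
> 2. Each agent whose profile is positive at some grid point adds such a point of lowest level.

**Proposition 4.** Under Assumptions 1–2, Algorithm 1 has $N\le\min\{m,n\}\,D$.

*Proof.* Let $z$ be the minimizer when all grid points are imposed with margin $\epsilon$. On a cell, $g_i(z,\cdot)$ exceeds its linear interpolant by at most $L\Delta^24^{-D}/8\le\epsilon$. So all agents accept $z$.

Let $B$ be given by Lemma 1 for $z$. It involves at most $\min\{m,n\}$ agents. By strict concavity, the grid points of one agent that are active at $z$ are endpoints of a single cell. Fix such a cell for each involved agent.

The *span* of a point of level $l\ge1$ is the open interval between its two neighbors in the division into $2^l$ parts. These neighbors have lower level, and spans of equal level are disjoint. The violated grid points of an agent are consecutive. Hence they all lie in the span of the point that it adds.

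If $x^k\ne z$, then $x^k$ violates a member of $B$, because $F(x^k)\le F(z)$. Some involved agent therefore adds a new point whose span contains an endpoint of its fixed cell. That span then contains the interior of the cell. Each agent has only $D$ such points, one per level. ∎

**Remark 4.** Concavity is inessential here. Assume only $\partial_y^2g_i\ge-L$, and let each agent add a lowest-level point from every maximal run of violated grid points. Each member of $B$ lies in at most $D$ spans, so the same proof gives $N\le nD$.

By a *cut rule* we mean any deterministic procedure that keeps the margin fixed and adds at most one scenario per agent and round. It may use all constraint functions and all past iterates, but has no other access to $F$.

**Proposition 5.** Let $\epsilon<\frac14$. For every cut rule, the quadratic class contains a problem with $n=2m$ and
$$N\ge\tfrac m2\log\tfrac1\epsilon-m\log\left(2m\log\tfrac1\epsilon+2\right).$$

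*Proof.* Put $\delta=\sqrt\epsilon$, $T=m\log(1/\epsilon)$ and $Q=\lceil-\log(2\delta(T+1))\rceil$. We may assume $Q\ge1$. Note that $mQ\le T$. We prescribe the rounds $k<mQ$ in response to the rule.

An *idle* agent has profile $-1-y^2$. An *engaged* agent has two consecutive scenarios as its roots, and the interval between them is its *gap*. Initially only agent 1 is engaged, with gap $(0,1)$.

Whenever a scenario is added inside the gap of an engaged agent, that agent *moves* to a longer one of the two parts. When the most recently engaged agent has moved $Q$ times, the next agent becomes engaged. It takes a longest interval between consecutive scenarios, which has length at least $1/(T+1)$.

An agent moves at most once per round. So in each round $k<mQ$, the most recently engaged agent has moved fewer than $Q$ times. Its gap has length at least $2^{1-Q}/(T+1)>2\delta$, and it rejects.

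If nobody moves, the iterate is repeated. It satisfies the added constraints, so it stays optimal. It thus suffices to apply Lemma 3 to round $0$ and the rounds in which the iterate changes.

In round $K$, list the roots of the engaged agents in order of engagement. Let $k<K$. The agents engaged in round $k$ come first in this list. Their gaps are nested over time, so their profiles from round $k$ are nonnegative on their entries. One of them has moved since round $k$, which gives a positive value. Hence (∗) holds and $N\ge mQ$. ∎

**Theorem 3 (Optimality of the dyadic rule).** On the quadratic class with $\epsilon<\frac14$, Algorithm 1 has $N\le\frac m2\log(1/\epsilon)$. For fixed $m$ and $\epsilon\to0$, every cut rule has worst case at least $(1-o(1))\frac m2\log(1/\epsilon)$.

*Proof.* Here $D\le\frac12\log(1/\epsilon)$. Apply Propositions 4 and 5. ∎

## IV. Case Study

Take the problem of Theorem 1 with two agents, initial margins $0.2$ and $1$, and the value $r=10$ used in [1]. Table II lists $\max_yg_i(x^k,y)$, evaluated from the closed form in the proof.

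*Table II. Largest constraint values under the independent rule*

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Agent 1 | 0.3625 | −0.0594 | 0.1206 | 0.0152 | −0.0112 | 0.0068 |
| Agent 2 | −0.4375 | 0.4625 | 0.0406 | −0.0648 | 0.0252 | −0.0012 |

The two phases stay $\log5$ apart on a circle of length $\log40$. The accepting arc has length $\log4$, so no round is ever accepted by both. With six agents and $r=10$, the failure probability in Theorem 1(c) exceeds $0.95$.

For six agents and $\epsilon=2^{-30}$, Proposition 2 gives a problem on which the synchronized rule needs at least 5119 rounds. Algorithm 1 needs at most 84 on every problem of the quadratic class.

## V. Conclusion

Joint feasibility in cutting-surface consensus depends on the margin and cut rules, even when every subproblem is solved exactly. Independent margins may never deliver it. On the quadratic class, a common margin delivers it in $\Theta(4^m\log(1/\epsilon))$ rounds in the worst case, and dyadic cuts reduce this to the optimal $\frac m2\log(1/\epsilon)$.

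Two limitations suggest further work. Firstly, the costs produced by Lemma 3 depend on $\epsilon$ and may be very badly conditioned. We do not know whether the factor $4^m$ persists for well-conditioned costs. Secondly, the upper bounds assume exact subproblem solutions, and the accuracy that an iterative inner solver needs to preserve them remains to be determined.

## Appendix

### A. Proof of Lemma 1

Let $C$ be the convex set of points of $X$ that satisfy the initial constraints and have $F<F(z)$. No point of $C$ satisfies all cuts active at $z$. Otherwise a short step from $z$ toward that point would be feasible and cheaper.

By Helly's theorem, at most $n+1$ sets among $C$ and the feasible sets of the active cuts already have empty intersection. One of them is $C$, since $z$ lies in all the others. Let $B$ consist of the remaining cuts. Then $z$ minimizes $F$ under the initial constraints and $B$, and strict convexity makes it the only minimizer. ∎

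### B. Proof of Lemma 2

If all $B_k$ are empty, (2) gives $|R|\le1$. Otherwise let $\beta=\max_k|B_k|\ge1$.

Let $t\ge\min R$ be the smallest integer such that, for every $K\in R$ with $K>t$, the set $B_K$ has an element born at time $t$ or earlier. It exists because $\max R$ qualifies. Partition $R$ into

$$R_+=\{k\in R:k>t\},\qquad R_-=\{k\in R:k\le t,\ V_k\text{ has an element born at time }t\text{ or later}\},$$

and the remainder $R_0$.

**Step (i): $|R_0|\le\beta H$.** This is clear if $t=\min R$. Otherwise, minimality gives $K\in R$ with $K\ge t$ such that $B_K$ has no element born before $t$. Since $K>\min R$, (2) shows that $B_K$ is nonempty. Its elements are born before $K$, so $K>t$.

Every $k\in R_0$ thus has $k<K$ and $V_k\cap B_K=\emptyset$. By (2), $W_k$ meets $B_K$. This can happen for at most $\beta H$ indices $k$.

**Step (ii): The other two parts are smaller systems.** For $k\in R_-$, delete from $V_k$ the elements born at time $t$ or later. Condition (2) survives within $R_-$, because there each $B_K$ contains only elements born before $t$.

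For $K\in R_+$, delete from $B_K$ the elements born at time $t$ or earlier. Condition (2) survives within $R_+$, because there each $V_k\cup W_k$ contains only elements born after $t$.

Each of these deletions removes at least one element.

**Step (iii): The recursions.** Let $S(d)$ and $S(a,b)$ be the largest possible values of $|R|$ in (a) and (b). Then $S(0)\le1$, $S(a,0)\le1$ and $S(-1,b)=0$. For $d,b\ge1$ and $a\ge0$, Steps (i) and (ii) give

$$S(d)\le2S(d-1)+dH,\qquad S(a,b)\le S(a-1,b)+S(a,b-1)+bH.$$

Induction, with Pascal's rule in the second case, yields

$$S(d)\le2^d(2H+1)-(d+2)H,\qquad S(a,b)\le(H+1)\binom{a+b+2}{b}-(b+1)H.\qquad∎$$

### C. Proof of Lemma 3

If round $K$ has the list $(i_1,y_1),\dots,(i_l,y_l)$, define the affine function
$$\varphi_K(x)=\sum_{j=1}^l\gamma^j\big(g_{i_j}(x,y_j)+\epsilon\big).$$
It vanishes at $x^K$ and is nonpositive on the feasible set of round $K$. By (∗), for small $\gamma>0$ it is positive at $x^0,\dots,x^{K-1}$.

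Define
$$q_K(x)=c_K+\|x-x^K\|^2-M_K\varphi_K(x)$$
successively, starting from $c_0=M_0=0$. For $K\ge1$, put $c_K=\max_{k<K}q_k(x^K)$. Then take $M_K\ge0$ so large that $q_K(x^k)\le c_k$ for all $k<K$.

The function $F=\max_Kq_K$ is strongly convex, and $F(x^K)=c_K$ for every $K$. On the feasible set of round $K$ we have $F(x)\ge c_K+\|x-x^K\|^2$. Hence $x^K$ is the unique minimizer. ∎

## References

[1] J. Fu and X. Wu, "A cutting-surface consensus approach for distributed robust optimization of multi-agent systems," arXiv:2309.03519.

[2] X. Wu and J. Fu, "Distributed robust optimization for multi-agent systems with guaranteed finite-time convergence," arXiv:2309.01201.

[3] K. You, R. Tempo, and P. Xie, "Distributed algorithms for robust convex optimization via the scenario approach," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[4] M. Bürger, G. Notarstefano, and F. Allgöwer, "A polyhedral approximation framework for convex and robust distributed optimization," *IEEE Trans. Autom. Control*, vol. 59, 2014.

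[5] A. Mitsos, "Global optimization of semi-infinite programs via restriction of the right-hand side," *Optimization*, vol. 60, 2011.

[6] J. W. Blankenship and J. E. Falk, "Infinitely constrained optimization problems," *J. Optim. Theory Appl.*, vol. 19, 1976.

[7] A. Mutapcic and S. Boyd, "Cutting-set methods for robust convex optimization with pessimizing oracles," *Optim. Methods Softw.*, vol. 24, 2009.

[8] A. Oustry and M. Cerulli, "Convex semi-infinite programming algorithms with inexact separation oracles," *Optim. Lett.*, vol. 19, 2025.

[9] A. Flinth, F. de Gournay, and P. Weiss, "On the linear convergence rates of exchange and continuous methods for total variation minimization," arXiv:1906.09919.

[10] T. Seidel and K.-H. Küfer, "An adaptive discretization method solving semi-infinite optimization problems with quadratic rate of convergence," arXiv:1910.13798.

[11] J. Schmid and M. Poursanidis, "Approximate solutions of convex semi-infinite optimization problems in finitely many iterations," arXiv:2105.08417.

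[12] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, 1995.

[13] P. Frankl, "An extremal problem for two families of sets," *European J. Combin.*, vol. 3, 1982.

[14] Z. Tuza, "Inequalities for two set systems with prescribed intersections," *Graphs Combin.*, vol. 3, 1987.

[15] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] V. Klee and G. J. Minty, "How good is the simplex algorithm?" in *Inequalities III*. Academic Press, 1972.

[17] R. Reemtsen, "Discretization methods for the solution of semi-infinite programming problems," *J. Optim. Theory Appl.*, vol. 71, 1991.

[18] G. Even and S. Smorodinsky, "Hitting sets online and unique-max coloring," *Discrete Appl. Math.*, vol. 178, 2014.
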